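\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gr}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}

\title{Hitting times of blind spots for random walks on Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Miller, Ravikumar and Venkatesan minimize a loss $\ell:\R^d\to\R$ by repeatedly solving it on $T$ random $k$-dimensional subspaces through the current iterate. They argue that a dip which few subspaces meet has little effect on this walk. We determine how far this is true. Consider coercive $1$-Lipschitz losses for which $\{\ell\le0\}$ lies in the unit ball and at most a fraction $v$ of the subspaces meet $\{\ell\le\delta\}$. Suppose that $2\le k\le 2d/3$, $\delta\le d^{-6}$ and $\delta^{(d-k)/5}\le v\le 1/e$. Then the least number of rounds in which such a loss can lead the walk into $\{\ell\le0\}$ with probability $1/2$ is, up to absolute constant factors,
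\[
1+\frac{\log(1/v)}{k+\log T+\log\big(1+\frac{\log(1/\delta)}{\log(1/v)}\big)} .
\]
The lower bound holds for every subspace solver and rests on a maximal inequality whose constant does not depend on $d$. The matching examples are a cone and an iterated Nikodym-type construction. For fixed $v$ and small $\delta$ two rounds suffice, so small measure alone gives no robustness. We also show that the gap parameter in the original robustness theorem is zero for every nontrivial clipping of a continuous coercive loss.
\end{abstract}

\section{Introduction}\label{intro}

\subsection{Motivation:~how long does a blind spot stay hidden?}

The random-subspace walk of Gupta, Miller, Ravikumar and Venkatesan \cite{GMRV} proceeds in rounds. Each round draws $T$ random $k$-dimensional linear subspaces (``$k$-planes'') through the current iterate and moves to the best point on any of them. One attraction of the method is its proposed \emph{blind-spot robustness}. If the loss $\ell$ dips on a set that only a tiny fraction $v$ of all $k$-planes meet, then the walk ought to overlook the dip. This is desirable when the dip is spurious, for instance when it was planted by corrupting training data.

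Independent uniform planes would need about $1/v$ trials to meet such a dip. The planes of the walk are neither independent nor uniform, because each passes through a point chosen by the loss. The authors of \cite[\S5]{GMRV} compare the problem with set avoidance on expander graphs, and observe that it calls for a different method. We therefore ask:~\emph{how quickly can a loss lead the walk into a dip that few planes meet?}

\subsection{A lower bound that does not depend on the dimension}

We call the fraction of planes that meet a set its \emph{visibility}. Suppose that the dip lies in the unit ball and that its $\delta$-neighborhood has visibility at most $v$. Theorem~\ref{thm:avoid} says that the walk meets the dip within $n+1$ rounds with probability at most
\begin{equation}\label{eq:intro}
T^{n+1}\,C^{kn}\Big(1+\frac{\log(1/\delta)}{n}\Big)^{n/2}\sqrt v ,
\end{equation}
where $C$ is an absolute constant. This holds for all $2\le k<d$, and nothing is assumed about the loss or the solver. An adversary who knows the dip may pick each iterate from the sampled planes. For a $1$-Lipschitz loss and the dip $\{\ell\le0\}$, one can take $v$ to be the visibility of $\{\ell\le\delta\}$.

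\subsection{Losses that steer the walk}

The factor involving $\delta$ cannot be removed. For fixed $n,k$ and sufficiently small $\delta\le d^{-6}$, Theorem~\ref{thm:ladder} gives a $1$-Lipschitz loss with $v=O((\log\frac1\delta)^{-n})$ whose dip is found in $n+1$ rounds with high probability. By (\ref{eq:intro}), the exponent $n$ is optimal for fixed $T$. In particular, a dip of arbitrarily small visibility can be found in the \emph{second} round.

Together with a simpler convex example, this yields our main result, Theorem~\ref{thm:main}. It determines the worst-case time for which a dip stays hidden, up to absolute constants, in the range of parameters given in the abstract. Throughout, we count rounds of the walk with its stopping test switched off.

\subsection{Organization of this paper}

Section~\ref{relwork} describes earlier work. Section~\ref{prelim} bounds the extent to which one round can concentrate the law of a plane. Section~\ref{results} deduces (\ref{eq:intro}) and constructs the examples. Section~\ref{robust} combines them and draws consequences for the gap parameter of \cite{GMRV}. Section~\ref{disc} lists what remains open.

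\section{Related Work}\label{relwork}

\textbf{Random-subspace optimization.} The only earlier robustness theorem for this walk that we know of is \cite[Theorem~4]{GMRV}. It applies a convergence estimate to the clipped loss $\max(\ell,\alpha')$, and it does not bound the probability of entering the dip. Proposition~\ref{prop:clip} shows that its gap parameter vanishes whenever the clipping is nontrivial. Cartis, Massart and Otemissov \cite{CMO} bound from \emph{below} the probability that a random subspace meets a ball of approximate minimizers. The behavior of random line searches near a single minimizer is well understood, with upper bounds in \cite{SMG} and lower bounds in \cite{Jag}. Our convex example (Lemma~\ref{lem:cone}) is a computation of that familiar kind. The difficulty in Theorem~\ref{thm:avoid} is that the dip may have any shape.

\textbf{Maximal functions and Radon transforms.} For $d=3$ and $n=1$, point--line duality makes (\ref{eq:intro}) essentially C\'ordoba's $L^2$ estimate for the planar Nikodym maximal function \cite{Cor}. See \cite{Kei} for the sharpness of such logarithmic estimates, \cite{DP} for averages over subspaces in a fixed dimension, and \cite{Mat,BLZ} for related energy bounds on projections and visibility. Our estimate has two further features. Its constant is independent of $d$, and $n$ rounds cost $(1+\frac1n\log\frac1\delta)^{n/2}$, whereas multiplying one-round bounds would give $(\log\frac1\delta)^{n/2}$. Theorem~\ref{thm:main} needs both. The spectrum of the spherical Radon transform is classical. Klartag and Regev \cite{KR} and Grupel \cite{Gru} used it to study sampling by random subspaces in high dimension.

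\textbf{Nikodym sets and Venetian blinds.} Falconer \cite{Fal} constructed sets with prescribed projections, and Nikodym sets in higher dimensions, by iterating Venetian blinds; see also \cite{CMT}. Lemma~\ref{lem:blind} is a quantitative form of that known construction. The greedy selection in Lemma~\ref{lem:gadget} is in the style of the covering argument of \cite{CF}. We combine the two so that the gains of successive rounds multiply, and then realize the resulting strategy by a Lipschitz loss.

\section{Mathematical ingredients}\label{prelim}

\subsection*{Geometric setup and smoothing}

\textbf{Planes.} Fix $2\le k<d$, and put $m=k-1$ and $q=d-k$. As in \cite{GMRV}, $\Gr_{k,d}$ is the Grassmannian of $k$-planes in $\R^d$, and $\Gr_{k,d,x}$ consists of the planes through $x\ne0$. Both carry their invariant probability measures, and $|A|$ is the measure of $A\subset\Gr_{k,d}$. For a continuous coercive loss we set $\phi(\eta)=\min_{x\in\eta}\ell(x)$. The unit sphere of $\R^d$ is $S$, and all $L^2$ norms refer to invariant probability measures. The letters $c,C$ denote positive absolute constants which may change from line to line.

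If $z\in\R^d$ and $\eta$ is uniform in $\Gr_{k,d,x}$, then
\begin{equation}\label{eq:beta}
\dist(z,\eta)^2=(1-B)\dist(z,\R x)^2,\qquad B\sim\mathrm{Beta}(m/2,q/2).
\end{equation}
If $z\in S$ and $\eta$ is uniform in $\Gr_{k,d}$, then $1-\dist(z,\eta)^2\sim\mathrm{Beta}(k/2,q/2)$. A uniform unit vector $\omega\in\R^p$ satisfies $\Prob[|\omega_1|\le s]\le s\sqrt p$. In particular, $\Prob[B\le s^2]\le s\sqrt d$ in (\ref{eq:beta}).

\textbf{Spherical harmonics.} We use standard facts from \cite{Mul}. Let $P^{(d)}_j$ be the Gegenbauer polynomial of degree $j$ for the sphere of $\R^d$, normalized by $P_j^{(d)}(1)=1$. Write $F=\sum_jF_j$ for the expansion of a function on $S$ into spherical harmonics, and $\sum_iF_{\eta,i}$ for the expansion of its restriction to $\eta\cap S$. The harmonics of degree $i$ on $\eta\cap S$ form a space of dimension $h_i$ with reproducing kernel $h_iP_i^{(k)}(\langle u,u'\rangle)$, and
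\begin{equation}\label{eq:dims}
\max|F_{\eta,i}|\le\sqrt{h_i}\,\|F_{\eta,i}\|_2,\qquad \sum_ih_iz^i=\frac{1+z}{(1-z)^m}\quad(|z|<1).
\end{equation}
Define $a_{ji}$ by the polynomial identity $P_j^{(d)}=\sum_ia_{ji}P_i^{(k)}$. Then
\begin{equation}\label{eq:branch}
\int_{\Gr_{k,d}}\|F_{\eta,i}\|_2^2\,d\eta=\sum_ja_{ji}\|F_j\|_2^2 .
\end{equation}
Indeed, the left side is $h_i\,\E[F(u)F(u')P^{(k)}_i(\tau)]$, where $u,u'$ are independent uniform unit vectors of a uniform plane and $\tau=\langle u,u'\rangle$. The Funk--Hecke formula gives $\E[F(u)F(u')\mid\tau]=\sum_jP_j^{(d)}(\tau)\|F_j\|_2^2$, and orthogonality gives $h_i\,\E[P_j^{(d)}(\tau)P_i^{(k)}(\tau)]=a_{ji}$.

\textbf{Random rotations.} Put $\Lambda_j=j(j+d-2)/(d-1)$. Let $g_t$ be Brownian motion on $SO(d)$, started at the identity and independent of everything else. We scale time so that $\E F_j(g_tu)=e^{-t\Lambda_j/2}F_j(u)$. For $t>0$ its law has a smooth density. Since $\Lambda_1=1$,
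\begin{equation}\label{eq:move}
\E|g_tx-x|^2\le t|x|^2 .
\end{equation}
If a random plane $\eta$ has law $\sigma$, let $Q_\sigma(t)$ be the squared $L^2$ norm of the density of $g_t\eta$. It measures the concentration of $\sigma$ at scale $\sqrt t$. For $0<a\le1$ put
\[
[\sigma]_a=\sup_{0<t\le1}t^aQ_\sigma(t).
\]
The uniform law has $[\sigma]_a=1$.

\subsection{The maximum of a function on a random plane}

\begin{lemma}\label{lem:max}
If $F$ is a finite sum of spherical harmonics and $0<t\le1$, then
\[
\int_{\Gr_{k,d}}\max_{\eta\cap S}F^2\,d\eta\ \le\ 2\cdot9^m\,t^{-m/2}\sum_je^{t\Lambda_j}\|F_j\|_2^2 .
\]
\end{lemma}

\paragraph{How to read Lemma~\ref{lem:max}.} The sum on the right is comparable to $\|F\|_2^2$ when $F$ involves only degrees with $\Lambda_j\le1/t$. Maximizing such a function over a random plane gains about as much as maximizing it over a $\sqrt t$-net of $\eta\cap S$. The ambient dimension does not enter.

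\medskip
\begin{proof}
Let $s=\sqrt t$ and $w_i=P_i^{(k)}(\cosh s)$. Laplace's formula says that
\[
w_i=\E(\cosh s+\omega_1\sinh s)^i ,
\]
where $\omega$ is a uniform unit vector in $\R^m$. The integrand is positive. If $\omega_1\ge\frac12$, it is at least $(\frac34e^s+\frac14e^{-s})^i\ge e^{is/2}$. The event $\omega_1\ge\frac12$ is a cap of Euclidean radius $1$, and the sphere has a $1$-net of at most $3^m$ points. Hence $w_i\ge3^{-m}e^{is/2}$. Since $1-e^{-s/2}\ge s/3$, (\ref{eq:dims}) gives $\sum_ih_i/w_i\le2(9/s)^m$. By Cauchy--Schwarz and (\ref{eq:branch}),
\begin{align*}
\int\max_{\eta\cap S}F^2\,d\eta
&\le\Big(\sum_i\frac{h_i}{w_i}\Big)\sum_iw_i\int\|F_{\eta,i}\|_2^2\,d\eta\\
&\le2(9/s)^m\sum_jP_j^{(d)}(\cosh s)\|F_j\|_2^2 .
\end{align*}
The function $y(s)=P_j^{(d)}(\cosh s)$ is positive and solves
\[
y''+(d-2)\coth(s)\,y'=(d-1)\Lambda_j\,y,\qquad y(0)=1,\quad y'(0)=0 .
\]
So $\psi=y'/y$ satisfies
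\[
(\psi\sinh^{d-2}s)'\le(d-1)\Lambda_j\sinh^{d-2}s\le\Lambda_j(\sinh^{d-1}s)' .
\]
Therefore $\psi\le\Lambda_j\sinh s$, and $\log y(s)\le\Lambda_j(\cosh s-1)\le\Lambda_js^2$ for $s\le1$.
\end{proof}

\subsection{The effect of one round}

Drawing a new plane through the chosen point has a smoothing effect, which offsets the power $t^{-m/2}$ in Lemma~\ref{lem:max}.

\begin{lemma}\label{lem:radon}
For every $j\ge0$,
\[
a_{j0}\ \le\ (1+\Lambda_j/k)^{-m/2}\ \le\ C^k\int_0^1s^{m/2-1}e^{-s\Lambda_j}\,ds .
\]
\end{lemma}

\begin{proof}
We have $a_{j0}=\E P_j^{(d)}(\tau)$, where $\tau$ is symmetric and $1-\tau^2$ has law $\mathrm{Beta}(m/2,1/2)$. This is zero for odd $j$. For $j=2r$,
\[
P^{(d)}_{2r}(\tau)={}_2F_1\big(-r,\ r+\tfrac d2-1;\ \tfrac{d-1}2;\ 1-\tau^2\big).
\]
Take expectations term by term, and apply the Pfaff--Saalsch\"utz identity \cite[Theorem~2.2.6]{AAR},
\[
{}_3F_2(-r,\alpha,\beta;\ \gamma,\,1+\alpha+\beta-\gamma-r;\ 1)=\frac{(\gamma-\alpha)_r(\gamma-\beta)_r}{(\gamma)_r(\gamma-\alpha-\beta)_r},
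\]
with $\alpha=r+\frac d2-1$, $\beta=\frac m2$ and $\gamma=\frac{d-1}2$. This gives the classical formula
\[
a_{2r,0}=\frac{(\frac12)_r(\frac q2)_r}{(\frac k2)_r(\frac{d-1}2)_r}=\prod_{i=0}^{r-1}\Big(1-\frac m{2i+k}\Big)\Big(1-\frac m{2i+d-1}\Big).
\]
Since $\sum_{i<r}(2i+b)^{-1}\ge\frac12\log(1+j/b)$ for $b>0$, the product is at most
\[
\Big(1+\frac jk\Big)^{-m/2}\Big(1+\frac j{d-1}\Big)^{-m/2}\le(1+\Lambda_j/k)^{-m/2}.
\]
The last expression equals $\E e^{-s\Lambda_j}$, where $s$ has the Gamma law with shape $m/2$ and rate $k$. As $\E s<\frac12$, we have $\Prob[s\le1]\ge\frac12$. Monotonicity of $e^{-s\Lambda_j}$ then gives $\E e^{-s\Lambda_j}\le2\,\E[e^{-s\Lambda_j};s\le1]$. Finally, the density of $s$ is at most $k^{m/2}s^{m/2-1}/\Gamma(m/2)\le C^ks^{m/2-1}$.
\end{proof}

\begin{corollary}\label{cor:step}
Let $(\eta,u)$ be any random pair with $u\in\eta\cap S$. Given $u$, let $\eta'$ be uniform in $\Gr_{k,d,u}$. Then the laws $\sigma,\sigma'$ of $\eta,\eta'$ satisfy
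\[
[\sigma']_a\le\frac{C^k}{a}\,[\sigma]_a\qquad(0<a\le1).
\]
\end{corollary}

\begin{proof}
Define the harmonic $\nu_j$ of degree $j$ by $\langle\nu_j,F_j\rangle=\E F_j(u)$ for all $F_j$, and put $I(t)=\sum_je^{-t\Lambda_j}\|\nu_j\|_2^2$. Since $g_tu\in g_t\eta$, Cauchy--Schwarz gives
\[
\big(\E F(g_tu)\big)^2\le Q_\sigma(t)\int\max_{\eta\cap S}F^2\,d\eta .
\]
Take $F=\sum_{j\le J}e^{-3t\Lambda_j/2}\nu_j$. Then $\E F(g_tu)$ and the sum in Lemma~\ref{lem:max} both equal $\sum_{j\le J}e^{-2t\Lambda_j}\|\nu_j\|_2^2$. Cancelling one factor and letting $J\to\infty$, we get
\begin{equation}\label{eq:select}
I(2t)\le2\cdot9^m\,t^{-m/2}Q_\sigma(t)\qquad(0<t\le1).
\end{equation}

The point $g_tu$ has density $f=\sum_je^{-t\Lambda_j/2}\nu_j$, and $g_t\eta'$ is a uniform plane through it. So the density of $g_t\eta'$ at any plane is the mean of $f$ over the unit sphere of that plane. By (\ref{eq:branch}) with $i=0$, Lemma~\ref{lem:radon} and (\ref{eq:select}), for $t\le1$,
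\begin{align*}
Q_{\sigma'}(t)=\sum_ja_{j0}e^{-t\Lambda_j}\|\nu_j\|_2^2
&\le C^k\int_0^1s^{m/2-1}I(t+s)\,ds\\
&\le C^k[\sigma]_a\int_0^1s^{m/2-1}(t+s)^{-m/2-a}\,ds .
\end{align*}
Splitting at $s=t$ bounds the last integral by $(\frac2m+\frac1a)t^{-a}\le\frac3at^{-a}$.
\end{proof}

\section{Finding a dip:~algorithm, guarantees, and examples}\label{results}

\subsection{The walk and its steered variants}

Algorithm~\ref{alg:walk} is the walk of \cite{GMRV} without its stopping test. Stopping early can only lower the probability of meeting a dip. If an iterate is $0$, we draw the next planes through any nonzero vector of the plane that produced it. All our results hold for every measurable way of breaking ties.

\begin{algorithm}
\caption{Random-subspace walk \cite{GMRV}}\label{alg:walk}
\begin{algorithmic}[1]
\Require A continuous coercive loss $\ell:\R^d\to\R$, integers $2\le k<d$ and $T\ge1$.
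\For{round $i=1,2,\ldots$}
\State Draw $T$ independent uniform planes, from $\Gr_{k,d}$ if $i=1$ and from $\Gr_{k,d,x_{i-1}}$ otherwise
\State Let $x_i$ minimize $\ell$ over the union of these planes
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{steered walk} is more general. After round $i$, an arbitrary measurable rule selects one of the $T$ planes of that round and a unit vector $u_i$ in it. The rule may use the whole past and additional randomness. Given the past, the planes of round $i+1$ are independent and uniform in $\Gr_{k,d,u_i}$. This includes Algorithm~\ref{alg:walk} with an exact, approximate or local solver.

\subsection{Analysis of the hitting probability}

Consider a steered walk, and let $\sigma_i$ be the common law of the planes of round $i$. Then $[\sigma_1]_a=1$. The law of the selected plane is at most $T\sigma_i$, so selection multiplies $[\,\cdot\,]_a$ by at most $T^2$. Corollary~\ref{cor:step} and induction give
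\begin{equation}\label{eq:iterate}
Q_{\sigma_i}(t)\le(C^kT^2/a)^n\,t^{-a}\qquad(1\le i\le n+1,\quad 0<t,a\le1).
\end{equation}

Let $D$ be a closed subset of the unit ball, let $0<\delta<1$, and put
\[
V_\delta(D)=|\{\eta:\dist(\eta,D)\le\delta\}|,\qquad L=\log(1/\delta),\qquad t=\delta^2/2 .
\]
If a plane $\eta$ contains a point of $D$, then (\ref{eq:move}) and Markov's inequality show that $\dist(g_t\eta,D)\le\delta$ with probability at least $\frac12$. So for $\eta$ with law $\sigma_i$,
\[
\Prob[\eta\cap D\ne\varnothing]\le2\,\Prob[\dist(g_t\eta,D)\le\delta]\le2\sqrt{Q_{\sigma_i}(t)\,V_\delta(D)} .
\]
Use (\ref{eq:iterate}) with $a=n/(n+L)$, for which $t^{-a}\le2e^{2n}$, and sum over the $(n+1)T$ planes drawn. We have proved the following.

\begin{theorem}\label{thm:avoid}
Let $2\le k<d$, $T,n\ge1$ and $0<\delta<1$, and let $D$ be a closed subset of the unit ball of $\R^d$. For every steered walk, the probability that some plane drawn in the first $n+1$ rounds meets $D$ is at most
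\[
T^{n+1}\,C^{kn}\Big(1+\frac{\log(1/\delta)}n\Big)^{n/2}\sqrt{V_\delta(D)} .
\]
In particular, if this probability is at least $\frac12$, then
\begin{equation}\label{eq:logform}
\log\frac1{V_\delta(D)}\le Cn(k+\log T)+n\log\Big(1+\frac{\log(1/\delta)}n\Big).
\end{equation}
\end{theorem}

{\bf Remarks:}
\begin{enumerate}
\item Let $\mathcal F(v,\delta)$ be the class of coercive $1$-Lipschitz losses such that
\begin{equation}\label{eq:class}
\{\ell\le0\}\subset\{|x|\le1\}\qquad\text{and}\qquad|\{\eta:\phi(\eta)\le\delta\}|\le v .
\end{equation}
For these losses $V_\delta(\{\ell\le0\})\le v$, so Theorem~\ref{thm:avoid} bounds $\Prob[\ell(x_{n+1})\le0]$. Other Lipschitz losses reduce to this case by rescaling. Then $\delta$ is the difference of the two levels divided by the product of the Lipschitz constant and the radius.
\item Losses that agree off $\{\ell\le0\}$ have the same restrictions to every plane that misses this set. So their walks can be coupled to agree for $n+1$ rounds, except on an event whose probability is bounded by the theorem.
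\end{enumerate}

\subsection{First example:~a cone}

A convex loss accounts for the term $k+\log T$ in (\ref{eq:logform}).

\begin{lemma}\label{lem:cone}
Let $2\le k\le2d/3$, $0<\delta\le d^{-6}$ and $\delta^{(d-k)/5}\le v\le1$. There is $\ell\in\mathcal F(v,\delta)$ on which Algorithm~\ref{alg:walk} reaches $\{\ell\le0\}$ in an expected number of rounds at most
\[
C\Big(1+\frac{\log(1/v)}{k+\log T}\Big).
\]
\end{lemma}

\begin{proof}
If $B\sim\mathrm{Beta}(s,q/2)$, then $\xi_s=-\frac q2\log(1-B)$ has density proportional to $e^{-z}(1-e^{-2z/q})^{s-1}$, and it increases stochastically with $s$. Its likelihood ratio to the $\mathrm{Gamma}(s)$ law is monotone. Hence $\xi_s$ is stochastically smaller than $\mathrm{Gamma}(s)$ when $s\ge1$, and larger when $s\le1$. For $z\ge0$ this gives
\begin{equation}\label{eq:tails}
\Prob[\xi_{k/2}\ge z]\le2^{k/2}e^{-z/2},\qquad\Prob[\xi_{m/2}\ge z]\ge\Prob[\xi_{1/2}\ge z]\ge ce^{-2z}.
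\end{equation}

Put $H=\log(1/v)$ and $w=e^{-(2H+k)/q}$. The hypotheses give $k\le2q$ and $\delta/w\le e^2\delta^{3/5}\le1/(4q)$. Fix $u\in S$, and define
\[
\ell(x)=|x-u/2|-w/2+\delta,\qquad\zeta(\eta)=-q\log\dist(u,\eta).
\]
Then $\phi(\eta)\le\delta$ exactly when $\zeta(\eta)\ge2H+k$. For a uniform plane, $\zeta$ has the law of $\xi_{k/2}$. So $\ell\in\mathcal F(v,\delta)$ by (\ref{eq:tails}). Since $-q\log(1-2\delta/w)\le1$, we have $\phi(\eta)\le0$ once $\zeta(\eta)\ge2H+k+1$.

The iterate is the projection of $u/2$ on the best plane. By (\ref{eq:beta}), each round after the first therefore increases $\zeta$ by the maximum of $T$ fresh copies of $\xi_{m/2}$. In (\ref{eq:beta}) we have $\E B=m/(d-1)$ and $\E B^2\le3(\E B)^2$. As $\xi_{m/2}\ge qB/2$ and $q\ge d/3$, the Paley--Zygmund inequality gives $\Prob[\xi_{m/2}\ge k/24]\ge1/12$. By (\ref{eq:tails}), the maximum of $T$ copies is at least $\frac12\log T$ with probability at least $c$. Use whichever threshold is larger. Each round then adds at least $(k+\log T)/26$ with probability at least $c$. Since $\zeta$ is nonnegative and never decreases, the lemma follows.
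\end{proof}

\subsection{Second example:~a ladder of Venetian blinds}

The last term of (\ref{eq:logform}) requires a loss with structure at many scales. We construct a sequence of sets, each of which is met by most planes through \emph{every} point of the preceding one, and the last of which has small visibility. We begin in $\R^2$, where $\Delta(z,r)$ denotes a closed disc.

\begin{lemma}\label{lem:blind}
Let $0<\gamma\le1$, let $J\ge6$ be an integer, and put $\rho=4^{-J}$. There is a compact set $K\subset\Delta(0,9/\gamma)$ with the following properties.
\begin{enumerate}
\item[(a)] Every line $x=a+\beta y$ with $|a|\le2$ and $|\beta|\le\gamma$ meets $K$.
\item[(b)] If $|M|\le1/(2\gamma)$, the orthogonal projection along $(1,M)$ of the $\rho$-neighborhood of $K$ has length at most $C/(\gamma J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le j\le J$ put $M_j=(j/J-\frac12)/\gamma$ and $s_j=4\cdot2^{-j}(1+2/J)^j$. A \emph{$j$-slat} is a translate of $\{(t,M_jt):|t|\le s_j\}$. Let $K_0$ be the $0$-slat centered at the origin. To pass from $K_j$ to $K_{j+1}$, cut each slat in half and replace each half by the $(j+1)$-slat with the same midpoint. Put $K=K_J$.

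Let $|\beta|\le\gamma$. The map $(x,y)\mapsto x-\beta y$ sends a $j$-slat onto an interval of half-length $(1-\beta M_j)s_j$. We have
\[
\tfrac12\le1-\beta M_j\le1-\beta M_{j+1}+1/J\le(1+2/J)(1-\beta M_{j+1}).
\]
So the image of $K_0$ contains $[-2,2]$, and the images increase with $j$. This proves (a).

Every point of a new slat is within $2s_j/(\gamma J)$ of the half that it replaces. Also $s_{j+1}\le\frac23s_j$ and $\rho\le s_j/J$. Hence $K$ lies within $6s_j/(\gamma J)$ of $K_j$, and its $\rho$-neighborhood lies within $7s_j/(\gamma J)$ of $K_j$. The case $j=0$ gives $K\subset\Delta(0,9/\gamma)$. Given $M$, choose $j$ with $|M-M_j|\le1/(2\gamma J)$. Each of the $2^j$ slats of $K_j$ has projection of length at most $s_j/(\gamma J)$. So the length in (b) is at most $15\cdot2^js_j/(\gamma J)\le60e^2/(\gamma J)$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $0<\epsilon<1$, let $J\ge6$ be an integer, and put $\rho=4^{-J}$. There are a compact set $X\subset\Delta(0,36/\epsilon)$ and a finite family $\mathcal Y$ of discs of radius $\rho$, centered on $X$, such that:
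\begin{enumerate}
\item[(a)] every line that meets $\Delta(0,1)$ meets $X$;
\item[(b)] for every $z\in X$, a uniform line through $z$ meets a disc of $\mathcal Y$ with probability at least $1-\epsilon$;
\item[(c)] the sum of the radii of the discs is at most $C/(\epsilon^3J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{lem:blind} with $\gamma=\epsilon/4$. Call a direction \emph{flat} if its slope is at most $1/(2\gamma)$ in absolute value. The other directions have probability at most $4\gamma/\pi<\epsilon/2$.

Choose points $z_1,z_2,\ldots\in K$ as follows. We may choose $z$ next if, with probability greater than $\epsilon/2$, a uniform line through $z$ is flat and misses all the discs $\Delta(z_i,\rho)$ chosen so far. Along each such direction, the projection of $\Delta(z,\rho/2)$ is disjoint from those of the earlier discs $\Delta(z_i,\rho/2)$. Consider the length of the projection of $\bigcup_i\Delta(z_i,\rho/2)$, integrated over the flat directions. Each choice increases it by at least $\epsilon\rho/2$. By Lemma~\ref{lem:blind}(b), it never exceeds $C/(\gamma J)$. So the process stops after at most $C/(\epsilon^2J\rho)$ choices. At that moment (b) holds for every $z\in K$.

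Let $X$ and $\mathcal Y$ be the unions of $O(1/\gamma)$ rotated copies of $K$ and of its discs. Choose the rotations so that the rotated cones $|\beta|\le\gamma$ cover all directions. Then (a) follows from Lemma~\ref{lem:blind}(a), and (b) and (c) from the previous paragraph.
\end{proof}

We now iterate this lemma and lift the result to $\R^d$.

\begin{lemma}\label{lem:sets}
For $0<\epsilon<1$ there are constants $A_0>0$ and $0<r_0<1$, depending only on $\epsilon$, with the following property. Given integers $2\le k<d$, $n\ge1$ and $J\ge6$, put $r=r_04^{-Jn}$. There are compact sets $Z_0,\ldots,Z_n\subset S$ such that:
\begin{enumerate}
\item[(a)] every $k$-plane meets $Z_0$;
\item[(b)] if $j<n$ and $u\in Z_j$, a uniform plane through $u$ meets $Z_{j+1}$ with probability at least $1-\epsilon$;
\item[(c)] $|\{\eta:\dist(\eta,Z_n)\le r^2/(4d^2)\}|\le\sqrt k\,(A_0/J)^n$.
\end{enumerate}
\end{lemma}

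\begin{proof}
\emph{Iteration in the plane.} Take $X,\mathcal Y$ from Lemma~\ref{lem:gadget} with $\epsilon/4$ in place of $\epsilon$. Let $\mathcal Y_0$ be a finite cover of $[-1,1]^2$ by discs of radius $r_0$ centered in that square. For $j<n$ and each disc of $\mathcal Y_j$, apply to $X$ and $\mathcal Y$ the homothety taking $\Delta(0,1)$ to that disc. Let $X_j$ be the union of the copies of $X$, and let $\mathcal Y_{j+1}$ consist of the copies of the discs. Finally, let $X_n$ be the union of the discs of $\mathcal Y_n$. If $r_0$ is a small enough multiple of $\epsilon$, all these sets lie in $\Delta(0,3)$. Every line meeting a disc of $\mathcal Y_j$ meets $X_j$.

\emph{Passage to $\R^3$.} For $l=1,2,3$, let $\iota_l:\R^2\to\R^3$ insert $1$ as the $l$-th coordinate. Let $W_j$ be the closed cone $\bigcup_l\R\,\iota_l(X_j)$. Every $2$-plane of $\R^3$ contains a point of some $\iota_l([-1,1]^2)$, so it contains a nonzero point of $W_0$.

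A uniform $2$-plane through $\iota_l(z)$ cuts the $l$-th chart in a line through $z$. The density of its direction, relative to the uniform law, is at most the distortion $\sqrt{1+|z|^2}$ of central projection. This is less than $4$ on $\Delta(0,3)$. So a uniform $2$-plane through a nonzero point of $W_j$ contains a nonzero point of $W_{j+1}$ with probability at least $1-\epsilon$.

Central projection from a chart to the sphere is $1$-Lipschitz. By Lemma~\ref{lem:gadget}(c), there are therefore unit vectors $w_1,\ldots,w_p$, with $p\ge1$, such that every unit vector of $W_n$ is within $r$ of some $\pm w_i$, and
\begin{equation}\label{eq:caps}
pr\le(A_1/J)^n,\qquad A_1=A_1(\epsilon).
\end{equation}

\emph{Passage to $\R^d$.} Regard $\R^3$ as a coordinate subspace of $\R^{k+1}$. Let $\Pi:\R^d\to\R^{k+1}$ be the coordinate projection, and put $Z_j=S\cap\Pi^{-1}(W_j)$. Each $Z_j$ contains $S\cap\ker\Pi$. If a plane $\eta$ misses this set, then $\Pi\eta$ is a hyperplane and contains a $2$-plane of $\R^3$. This proves (a).

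In (b) we may assume that $\Pi u\ne0$. A uniform plane through $u$ is spanned by $u$ and $k-1$ independent standard Gaussian vectors. So $\Pi\eta$ is a uniform hyperplane through $\Pi u$. By rotation invariance, its intersection with $\R^3$ is a uniform $2$-plane through $\Pi u$. This proves (b).

For (c), let $\eta$ be the column space of a standard Gaussian $d\times k$ matrix $\Gamma$. The squared distance from a column of $\Pi\Gamma$ to the span of the others has law $\chi^2_2$. With probability at least $1-2r$, all these squared distances are at least $r/k$ and $\|\Gamma\|_F^2\le kd/r$. On this event $|\Pi\Gamma a|\ge|a|\sqrt r/k$ for all $a\in\R^k$, and hence
\[
|\Pi y|\ge r\,k^{-3/2}d^{-1/2}|y|\ge rd^{-2}|y|\qquad(y\in\eta).
\]
Suppose that also $z\in Z_n$, $y\in\eta$ and $|y-z|\le r^2/(4d^2)$. Then $|y|\ge\frac12$, so $|\Pi z|\ge r/(4d^2)$. A unit normal $\omega$ to $\Pi\eta$ satisfies $|\langle\omega,\Pi z\rangle|\le|y-z|\le r|\Pi z|$. It follows that $|\langle\omega,w_i\rangle|\le2r$ for some $i$. Up to sign, $\omega$ is a uniform unit vector in $\R^{k+1}$. So the measure in (c) is at most $2r+2pr\sqrt{k+1}$, and (\ref{eq:caps}) finishes the proof.
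\end{proof}

It remains to make an exact solver follow these sets.

\begin{theorem}\label{thm:ladder}
For each $0<\epsilon<1$ there is $A=A(\epsilon)$ with the following property. Let $2\le k<d$, $n\ge1$ and $0<\delta\le d^{-6}$, and suppose that $L=\log(1/\delta)\ge An$. Then there is a loss
\[
\ell\in\mathcal F\big(\sqrt k\,(An/L)^n,\ \delta\big)
\]
on which, for every $T\ge1$, Algorithm~\ref{alg:walk} satisfies $\Prob[\ell(x_{n+1})\le0]\ge1-n\epsilon$. The expected number of rounds needed to reach $\{\ell\le0\}$ is at most $1+n/(1-\epsilon)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sets} with $J=\lfloor L/(12n)\rfloor$, which is at least $6$ when $A\ge72$. Put $b=2(n+1)d\delta/\epsilon^2$ and $Z_j'=\frac12Z_j$, and define
\begin{equation}\label{eq:ladder}
\ell(x)=\min\Big\{\dist(x,Z'_n)-b,\ \ \min_{0\le j<n}\big[\dist(x,Z'_j)+(n+1-j)\delta\big]\Big\}.
\end{equation}
This loss is coercive and $1$-Lipschitz.

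\emph{Visibility.} We have $d^3\delta\le e^{-L/2}$ and $16^{Jn}\le e^{L/4}$. For large $A$, the condition $L\ge An$ also gives $32(n+1)\le\epsilon^2r_0^2e^{L/4}$. Together these imply
\[
4b\le r^2/(4d^2).
\]
Only the first term of (\ref{eq:ladder}) can be less than $2\delta$. So $\{\ell\le0\}$ lies in the unit ball, and $\phi(\eta)\le\delta$ implies $\dist(\eta,Z_n)\le2(b+\delta)\le4b$. By Lemma~\ref{lem:sets}(c), $\ell$ belongs to the stated class once $A\ge24A_0$.

\emph{Progress.} Lemma~\ref{lem:sets}(a) gives $\ell(x_1)\le(n+1)\delta$. Let $x$ be any point with $0<\ell(x)\le(n+1)\delta$, and let $\eta$ be a uniform plane through $x$. We claim that with probability at least $1-\epsilon$,
\begin{equation}\label{eq:success}
\phi(\eta)\le0,\qquad\text{or else}\qquad\ell(x)\ge3\delta\ \text{ and }\ \phi(\eta)\le\ell(x)-\delta .
\end{equation}
Let the minimum in (\ref{eq:ladder}) be attained by the term involving $Z_j'$. Let $z\in Z'_j$ be nearest to $x$, and put $s=|x-z|$. Then $s\le2b<\frac12=|z|$, so $x\ne0$.

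Suppose that $j=n$. Then $s=\ell(x)+b\ge b$. With probability at least $1-\epsilon$ we have $B\ge\epsilon^2/d$ in (\ref{eq:beta}). In that case
\[
\phi(\eta)\le s\Big(1-\frac{\epsilon^2}{2d}\Big)-b\le\ell(x)-(n+1)\delta\le0 .
\]

Suppose that $j<n$. The angle $\vartheta$ between $x$ and $z$ is acute and satisfies $\frac12\sin\vartheta\le s$. Let $g$ be the planar rotation through $\vartheta$ that takes $\R z$ to $\R x$. It moves every vector through an angle at most $\vartheta$. The plane $g^{-1}\eta$ is uniform through $z$, so with probability at least $1-\epsilon$ it contains some $z'\in Z'_{j+1}$. Then
\[
\dist(z',\eta)\le\dist(z',\R gz')\le\tfrac12\sin\vartheta\le s .
\]
If $j=n-1$, this gives $\phi(\eta)\le s-b\le0$, since $s\le\ell(x)\le b$. If $j<n-1$, it gives the second alternative in (\ref{eq:success}). This proves the claim.

The loss never increases along the walk. So $n$ rounds in which (\ref{eq:success}) occurs take it from $\{\ell\le(n+1)\delta\}$ into $\{\ell\le0\}$. Until then, each round after the first is of this kind with conditional probability at least $1-\epsilon$. Both assertions follow.
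\end{proof}

\section{Blind-spot robustness}\label{robust}

Let $N(v,\delta)$ be the least $n$ such that, for some $\ell\in\mathcal F(v,\delta)$, Algorithm~\ref{alg:walk} has $\Prob[\ell(x_n)\le0]\ge\frac12$. This is the worst-case time for which a dip satisfying (\ref{eq:class}) stays hidden.

\begin{theorem}\label{thm:main}
Let $2\le k\le2d/3$, $T\ge1$, $0<\delta\le d^{-6}$ and $\delta^{(d-k)/5}\le v\le1/e$. Then, up to absolute constant factors,
\begin{equation}\label{eq:main}
N(v,\delta)\ \asymp\ 1+\frac{\log(1/v)}{k+\log T+\log\big(1+\frac{\log(1/\delta)}{\log(1/v)}\big)} .
\end{equation}
The lower bound holds for all $2\le k<d$, $0<\delta<1$ and $0<v\le1/e$, and for every solver.
\end{theorem}

\begin{proof}
Write $H=\log(1/v)\ge1$, $L=\log(1/\delta)$, $\kappa=k+\log T$ and $R=\log(1+L/H)$.

Suppose that $\{\ell\le0\}$ is reached within $n\ge1$ rounds with probability at least $\frac12$. Put $y=H/n$. Then (\ref{eq:logform}) gives
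\[
y\le C\kappa+\log(1+yL/H)\le C\kappa+R+\log(1+y)\le C\kappa+R+1+y/2 .
\]
So $n\ge cH/(\kappa+R)$. With $n\ge1$, this is the lower bound.

For the upper bound, let $C_1$ be a large absolute constant. If $R\le C_1\kappa$, use Lemma~\ref{lem:cone} and Markov's inequality. Otherwise take $\epsilon=\frac12$ and $n=1+\lceil2H/R\rceil\le3H$ in Theorem~\ref{thm:ladder}. Its hypothesis holds because
\[
\frac L{An}\ge\frac{e^R-1}{3A}\ge e^{R/2} .
\]
The resulting visibility is at most $\sqrt k\,e^{-nR/2}\le\sqrt k\,e^{-R/2}e^{-H}\le v$. Markov's inequality now gives $N(v,\delta)\le2+4n\le C(1+H/(\kappa+R))$.
\end{proof}

For a fixed number of rounds we obtain the exact power of the logarithm.

\begin{corollary}\label{cor:fixed}
Fix $n,T\ge1$ and $k\ge2$. For all $d>k$ and $0<\delta\le d^{-6}$,
\[
\inf\{v:N(v,\delta)\le n+1\}\ \asymp\ \big(\log\tfrac1\delta\big)^{-n},
\]
with constants that depend only on $n$, $k$ and $T$.
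\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:avoid}. The upper bound is Theorem~\ref{thm:ladder} with $\epsilon=1/(2n)$ if $L\ge An$. If $L<An$, take $v=1$ and $\ell(x)=|x|$.
\end{proof}

{\bf Remarks:}
\begin{enumerate}
\item Some lower restriction on $v$ is necessary. A uniform plane passes within $\delta$ of a given point of the unit ball with probability at least $\delta^{d-k}$, because $\mathrm{Beta}(q/2,k/2)$ is stochastically at most $\mathrm{Beta}(q/2,1)$. So the dip is empty when $v<\delta^{d-k}$.
\item When $v\le\delta$, formula (\ref{eq:main}) reduces to $1+\log(1/v)/(k+\log T)$, and the cone is extremal up to a constant. This quantifies the suggestion in \cite[\S5.1]{GMRV} that smaller $k$ gives more robustness.
\item Take $n=1$, $\epsilon=v$ and $\delta$ small in Theorem~\ref{thm:ladder}. For every $2\le k<d$ and $0<v<1$, we get a dip of visibility at most $v$ that is entered by round two with probability at least $1-v$. Composing $\ell$ with an increasing homeomorphism of $\R$ makes the dip as deep as desired and does not change the walk.
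\item Once the walk has entered this dip, every later plane meets it. So no concentration bound for occupation times in terms of measure alone, like Gillman's for expanders \cite{Gil}, can hold for this walk.
\end{enumerate}

\subsection{Consequences for the gap parameter}

The gap parameter $\Theta_\ell$ of \cite{GMRV} is the infimum of the ratio of the standard deviation of $\phi$ on $\Gr_{k,d,x}$ to its oscillation there. The infimum is over all $x$ for which this restriction is nonconstant. For locating the minimum, one wants $\Theta_\ell$ to be large. Theorem~\ref{thm:avoid} shows that, for a Lipschitz loss, this limits how well the minimum can be hidden.

\begin{corollary}\label{cor:gap}
Let $\ell$ be coercive and $1$-Lipschitz, with $\min\ell=0$ and $\{\ell\le\ell(0)\}$ contained in the unit ball. If $\Theta_\ell\ge\theta$, where $0<\theta\le\frac12$, then for $0<\delta\le\frac12$,
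\[
|\{\eta:\phi(\eta)\le2\delta\}|\ \ge\ \delta^{\,C(k+\log(1/\theta))/\theta}.
\]
\end{corollary}

\begin{proof}
We may assume that $\delta<\ell(0)$. The minimum of $\phi$ on each $\Gr_{k,d,x}$ is $0$. Unless $\phi$ vanishes there, the ratio $Y=\phi/\max\phi$ satisfies $\E(1-Y)^2\ge\theta^2$. Hence $Y\le1-\theta/\sqrt2$ with probability at least $\theta^2/2$, as in \cite[Corollary~2]{GMRV}. Take $T=\lceil2/\theta^2\rceil$. Each round after the first then multiplies the loss by at most $1-\theta/\sqrt2$ with probability at least $\frac12$. Also $\ell(x_1)\le\ell(0)\le1$. So with $L=\log(1/\delta)$ and $n=4\lceil\sqrt2L/\theta\rceil$, the walk reaches $D=\{\ell\le\delta\}$ within $n+1$ rounds with probability at least $\frac12$. Apply (\ref{eq:logform}), noting that $V_\delta(D)\le|\{\phi\le2\delta\}|$.
\end{proof}

The approach of \cite[Theorem~4]{GMRV} is to remove a hidden minimum by passing to $\ell_{\alpha'}=\max(\ell,\alpha')$, and to use the gap parameter of the clipped loss. That parameter is always zero.

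\begin{proposition}\label{prop:clip}
Let $2\le k<d$, let $\ell$ be continuous and coercive, and suppose that $\min\phi<\alpha'<\max\phi$. Then $\Theta_{\ell_{\alpha'}}=0$.
\end{proposition}

\begin{proof}
The restricted minimum of $\ell_{\alpha'}$ is $\max(\phi,\alpha')$. Let $K$ be the set of $u\in S$ such that $\phi\le\alpha'$ on all of $\Gr_{k,d,u}$. It is symmetric, and it is closed because $\phi$ is continuous. It is not all of $S$, since $\alpha'<\max\phi$. It has an interior point $u_0$, since it contains $x/|x|$ whenever $x\ne0$ and $\ell(x)<\alpha'$.

Let $r\in(0,\pi/2)$ be the angular distance from $u_0$ to $S\setminus K$. Choose $u_i\notin K$ at angles $r_i\to r$ from $u_0$. By (\ref{eq:beta}), a uniform plane through $u_i$ is at distance $\sqrt{1-B}\,\sin r_i$ from $u_0$. This is less than $\sin r$ except with probability $p_i\to0$. A plane at such a distance meets $K$, and so has $\phi\le\alpha'$. Thus $\max(\phi,\alpha')$ equals $\alpha'$ on $\Gr_{k,d,u_i}$ outside a set of measure at most $p_i$. For large $i$ it is nonconstant there, because $u_i\notin K$. The ratio of its standard deviation to its oscillation is at most $\sqrt{p_i}\to0$.
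\end{proof}

Consequently, for these $\alpha'$, the success probability guaranteed by \cite[Theorem~4]{GMRV} is $0$ in every round after the first.

\section{Discussion}\label{disc}

Blind-spot robustness holds for every solver once the dip is measured with a margin $\delta$. In the range of Theorem~\ref{thm:main}, the worst-case protection lasts for at most $O(1+\log(1/v)/k)$ rounds, and a larger ambient dimension does not extend it. Without a margin, it can fail in the second round.

Several questions remain. We have not determined $N(v,\delta)$ when $k$ is close to $d$, when $\delta>d^{-6}$, or when $v$ is close to its least possible value. We do not claim that the factor $\sqrt{V_\delta(D)}$ in Theorem~\ref{thm:avoid} is optimal for very small hitting probabilities. Finally, the loss (\ref{eq:ladder}) is designed for the purpose. It would be useful to know whether an attacker who controls only part of a training set can produce a comparable ladder.

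\end{document}
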